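# Minimax estimation of smooth graph signals from worst-case partial measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a connected graph carries an unknown vector in $\mathbb R^n$, observed through its own, possibly rank-deficient, measurement matrix. The vectors have small quadratic variation over the graph. Tyagi (2025) bounded the error of smoothness-penalized least squares in terms of the norm of the design and the extreme eigenvalues of its pooled Gram matrix. We prove a bound that is never larger, and we show that it is optimal on every connected graph, up to absolute constants in the risk and in the smallest pooled eigenvalue. The minimax risk for the worst design is the sum of a denoising risk and a noiseless aliasing error. The latter is given by a rank-constrained semidefinite program, whose rank constraint can be dropped, up to constants, once $n$ exceeds a graph-independent threshold. For complete graphs, stars and grids we obtain rates that are sharp in all parameters. In particular, we settle the problem left open by Tyagi for the path graph.

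## 1 Introduction

Let $G=([T],\mathcal E)$ be a connected graph with $T\ge2$ vertices and Laplacian $L$. We wish to recover $x_1,\dots,x_T\in\mathbb R^n$ from
$$y_t=C_tx_t+\eta_t,\qquad t\in[T],$$
where the matrices $C_t\in\mathbb R^{m_t\times n}$ are known and may have low rank or vanish. Stack the vectors into $x,y,\eta$, and let $C$ be the block-diagonal *design* with blocks $C_t$. Let $M=D\otimes I_n$, with $D$ an incidence matrix of $G$. The smoothness assumption is
$$\|Mx\|^2=\sum_{\{t,t'\}\in\mathcal E}\|x_t-x_{t'}\|^2\le S_T. \tag{1.1}$$
For $\mu>0$, the minimizer of $\|y-Cz\|^2+\mu\|Mz\|^2$ is
$$\hat x=H^{-1}C^\top y,\qquad H:=\mu M^\top M+C^\top C,$$
provided that $\sum_tC_t^\top C_t$ is nonsingular.

Let $0=\nu_1<\nu_2\le\dots\le\nu_T$ be the eigenvalues of $L$. Theorem 1 of Tyagi (2025) gives an explicit $\bar\lambda(\mu)\le\lambda_{\min}(H)$. For $\sigma$-subgaussian noise and $\delta<e^{-1}$, it then shows that with probability at least $1-\delta$,
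$$\|\hat x-x\|^2\le\frac{4\mu S_T}{\bar\lambda(\mu)}+40n\sigma^2\|C\|^2\sum_{j=1}^T\frac{\log(1/\delta)}{(\bar\lambda(\mu)+\mu\nu_j)^2}. \tag{1.2}$$
Two questions remain.

1. **Optimality.** No lower bound accompanies (1.2). What is the best guarantee that follows from $\|C\|$ and the extreme eigenvalues of $\sum_tC_t^\top C_t$?
2. **Poorly connected graphs.** On the path, the first term of (1.2) is at least of order $T^2S_T$ as soon as one $C_t$ is rank-deficient. Remark 2 of that paper asks whether useful bounds exist in this case.

### 1.1 Contributions

1. Theorem 1 bounds $\lambda_{\min}(H)$ and the estimation error. Both bounds are at least as good as Tyagi's for every graph, design and $\mu$. The theorem can also use Gram matrices pooled over the blocks of a partition. Its key step is to soft-threshold a signal that the design *almost* annihilates, which produces a signal that a comparable design annihilates *exactly*.
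2. Theorem 2 gives matching lower bounds, for the eigenvalue and for the risk of any estimator, on every connected graph.
3. Theorem 3 expresses the graph constant in these bounds through a semidefinite program.
4. Corollaries 1 and 2 give sharp rates for complete graphs, stars and grids. On a path whose Gram matrices are nondegenerate over windows of length $w$, the rate is $w^2S_T+T^{2/3}S_T^{1/3}+1$ when the other parameters are fixed.
5. For the random models of Tyagi (2025), the required number of sampled vertices drops from $\omega(\sqrt T)$ to $\omega(1)$, and the path is covered (Corollaries 3 and 4).

### 1.2 Related work

#### 1.2.1 Denoising on graphs

When $C$ is a multiple of the identity, the problem is estimation over an ellipsoid. Truncated series estimators are then minimax up to a constant (Donoho, Liu and MacGibbon, 1990), and the rates on grids are due to Sadhanala, Wang and Tibshirani (2016). Our spectral truncation and hypercube lower bound come from this theory. What we add is the cost of rank-deficient measurements.

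#### 1.2.2 Sampling and optimal recovery

Pesenson (2008) related sampling on graphs to Poincaré constants of signals that vanish on the sample. Inequalities based on partitions or on local averages appear in Führ and Pesenson (2013) and Pesenson (2019). Our aliasing constant is a vector-valued, worst-case version of such Poincaré constants.

Foucart, Liao and Veldt (2023) tune the penalized estimator optimally by semidefinite programming. They treat scalar signals, a given sampling set and noise of bounded norm, whereas our program optimizes over designs. Biau (2026) separates a noise term from a design-deficiency term in random-design regression on subsets of fixed size. Truncation is a standard way to prove functional inequalities (Bakry, Coulhon, Ledoux and Saloff-Coste, 1995). In Lemma 1 we combine it with a perturbation of the design.

#### 1.2.3 Ranking and synchronization

Araya, Karlé and Tyagi (2023) analyze the penalized estimator on the path when every comparison graph is connected. For angular synchronization, Araya, Cucuringu and Tyagi (2024) allow sparse, disconnected comparison graphs, using a different estimator. Our condition on windows is a form of the persistent excitation condition of system identification.

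### 1.3 Outline

Section 2 states the results, and Section 3 applies them to translation synchronization. Section 4 proves Theorem 1. The other proofs are in the appendices.

## 2 Problem setup and main results

### 2.1 Notation

The Euclidean and spectral norms are both written $\|\cdot\|$. Let $v_1,\dots,v_T$ be orthonormal eigenvectors of $L$ for $\nu_1,\dots,\nu_T$. Set $\nu_{T+1}=\infty$ and
$$P_k=\sum_{j\le k}v_jv_j^\top\otimes I_n .$$
Thus $P_T=I$, and $P_1$ projects onto the *constant* signals, whose $T$ blocks are equal. Constants hidden in $\lesssim$ and $\asymp$ are absolute, except that for $d$-dimensional grids they depend on $d$.

The noise is $\sigma$-subgaussian if $\mathbb Ee^{\langle u,\eta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. We take $\sigma,S_T>0$.

### 2.2 Design classes and the aliasing constant

Fix $0<b\le\bar b\le\kappa$, and a partition $\mathcal B$ of $[T]$ whose blocks $B$ induce connected subgraphs $G[B]$. Let $\mathcal C_n(\mathcal B;b)$ be the class of designs with
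$$\|C\|^2\le\kappa,\qquad bI_n\preceq\frac1{|B|}\sum_{t\in B}C_t^\top C_t\preceq\bar bI_n\quad\text{for all }B\in\mathcal B .$$
We suppress $\bar b$ and $\kappa$ in the notation. For the one-block partition we write $\mathcal C_n(G;b)$. This class is the setting of Tyagi (2025), and it contains every $\mathcal C_n(\mathcal B;b)$.

**Definition 1.** The *aliasing constant* is
$$\Psi_n(G;b)=\sup\big\{\|z\|^2:\ \|Mz\|\le1,\ Cz=0\text{ for some }C\in\mathcal C_n(G;b)\big\}.$$
It is zero for a single vertex. We set $\Psi_n(\mathcal B;b)=\max_{B\in\mathcal B}\Psi_n(G[B];b)$.

The constant is nonincreasing in $b$. It is nondecreasing in $n$, since one can append a zero coordinate to each $z_t$ and measure it with weight $\sqrt b$.

For $s\ge1$, let $g_1(s)=1$, $g_2(s)=1+\log s$, and $g_d(s)=s^{1-2/d}$ for $d\ge3$. The next result is proved in Appendix A.

**Proposition 1.** We always have $\Psi_n(G;b)\le\kappa/(b\nu_2)$, and on the path $\Psi_n(G;b)\lesssim T^2\bar b/b$. Suppose further that $n\ge2$, $b\le\kappa/2$ and $\kappa\le\bar bT$.

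1. If $G$ is a complete graph ($\nu_2=T$) or a star ($\nu_2=1$) with $T\ge3$, then $\Psi_n(G;b)\ge\kappa/(4b\nu_2)$.
2. If $G$ is the grid $[N]^d$, then $\Psi_n(G;b)\asymp(\bar b/b)\,N^2g_d(\kappa/\bar b)$.

The condition $\kappa\le\bar bT$ loses nothing, because $\|C\|^2\le\bar bT$ throughout the class. Taking traces shows that $b\le\kappa/2$ whenever the class contains a design with all $m_t\le n/2$.

**Definition 2.** The partition $\mathcal B$ is a *tiling* if there is a map $\pi$ from $[T]$ to the vertices of a graph $G_0$ with two properties. It restricts to an isomorphism $G[B]\to G_0$ on each block, and it takes equal values at the ends of every edge between different blocks.

The one-block partition is a tiling of every graph. A partition of a grid into equal cubes is a tiling, with $\pi$ given by reflections.

### 2.3 Main results

**Theorem 1.** Let $C\in\mathcal C_n(\mathcal B;b)$ and $\mu>0$. Suppose that $x$ satisfies (1.1) and $\eta$ is $\sigma$-subgaussian. Define
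$$\ell=\max\Big\{\Big(\frac{\Psi_n(\mathcal B;b/4)}{\mu}+\frac9b\Big)^{-1},\ \Big(\frac{\kappa}{b\nu_2\mu}+\frac1b\Big)^{-1},\ \lambda_{\min}(C^\top C)\Big\},$$
$$\beta=\min\Big\{\frac\mu\ell,\frac{\kappa}{b\nu_2}\Big\},\qquad h_j=\max\{\ell,\mu\nu_j\},\qquad V_k=n\sum_{j=1}^k\min\Big\{\frac1{h_j},\frac{\kappa}{h_j^2}\Big\}.$$

1. We have $\lambda_{\min}(H)\ge\ell$.
2. For each $k\in[T]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|P_k\hat x-x\|^2\le\Big(\frac1{\nu_{k+1}}+2\beta\Big)S_T+4\sigma^2V_k+\frac{6\sigma^2}{\ell}\log\frac1\delta. \tag{2.1}$$
Moreover, $\mathbb E\|P_k\hat x-x\|^2\le(\nu_{k+1}^{-1}+\beta)S_T+\sigma^2V_k$.

The case $k=T$ concerns $\hat x$ itself.

**Remark 1 (Theorem 1 implies (1.2)).** Take one block and $\kappa=\|C\|^2$, and let $b,\bar b$ be the extreme eigenvalues of $T^{-1}\sum_tC_t^\top C_t$. In Tyagi's notation, $\bar\lambda=\max\{\bar\lambda',\lambda_{\min}(C^\top C)\}$. By Appendix C of that paper, $\bar\lambda'$ is the minimum over an interval of a function with endpoint values $b_2/2$ and $\mu b_1b_2^2/(2b_2^2+2b_3^2)$. Here $b_1\le\nu_2$, $b_2\le b$ and $b_3^2\ge4\kappa b$. Hence
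$$\bar\lambda'\le\tfrac12\min\{b,\mu\nu_2b/\kappa\}\le\ell ,$$
and so $\bar\lambda\le\ell$. Since $h_j\ge(\ell+\mu\nu_j)/2$ and $\ell\le\lambda_{\min}(H)\le\kappa$, the bound (2.1) gives (1.2) with the constants $2$ and $22$ in place of $4$ and $40$.

To state optimality, let $\eta\sim\mathcal N(0,\sigma^2I)$ and define
$$\mathcal M=\sup_{C\in\mathcal C_n(\mathcal B;b)}\ \inf_{\tilde x}\ \sup_{\|Mx\|^2\le S_T}\mathbb E\|\tilde x-x\|^2,\qquad \mathcal R=\min_{k\in[T]}\Big\{\frac{S_T}{\nu_{k+1}}+\frac{nk\sigma^2}{b}\Big\}.$$
The infimum is over all estimators, which may depend on $C$.

**Theorem 2.** Let $G$ be any connected graph and $\mathcal B$ any tiling, for instance the one-block partition. For all $n\ge1$ and $\mu>0$,
$$\frac12\Big(\frac{\Psi_n(\mathcal B;b)}\mu+\frac1b\Big)\le\sup_{C\in\mathcal C_n(\mathcal B;b)}\frac1{\lambda_{\min}(H)}\le\frac{\Psi_n(\mathcal B;b/4)}\mu+\frac9b,$$
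$$\frac1{15}\Big(\Psi_n(\mathcal B;b)S_T+\mathcal R\Big)\le\mathcal M\le10\Big(\Psi_n(\mathcal B;b/4)S_T+\mathcal R\Big).$$
The upper bound on $\mathcal M$ is achieved by $P_k\hat x$, where $k$ attains $\mathcal R$ and $\mu=b\,\Psi_n(\mathcal B;b/4)$. If this number is zero, let $\mu\downarrow0$.

Definition 1 is a nonconvex problem in $(C,z)$. Its convex counterpart is the following program over symmetric $T\times T$ matrices $Z,F_1,\dots,F_T$:
$$\Psi^*(G;b)=\sup\Big\{\operatorname{Tr}Z:\ \operatorname{Tr}(LZ)\le1,\ \ 0\preceq F_t\preceq\kappa Z,\ \ (F_t)_{tt}=0,\ \ bZ\preceq\frac1T\sum_tF_t\preceq\bar bZ\Big\}. \tag{2.2}$$

**Theorem 3.** The constant $\Psi_n(G;b)$ is the value of (2.2) under the extra constraint $\operatorname{rank}Z\le n$. In particular, $\Psi_n\le\Psi^*=\Psi_T$. Conversely, there are absolute constants $c_1>0$ and $c_2\in(0,1/2]$ such that
$$\Psi^*(G;b)\le c_1\Psi_n(G;c_2b)\qquad\text{whenever } n\ge1+\kappa/\bar b .$$

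If no upper bound on the pooled Gram matrix is imposed, so that $\bar b=\kappa$, this covers every $n\ge2$. Theorems 2 and 3 are proved in Appendices B and C.

For the graphs of Proposition 1, replacing $b$ by $b/4$ affects only constants. This gives the following corollaries, proved in Appendix D.

**Corollary 1 (Complete and star graphs).** On any connected graph, if $C\in\mathcal C_n(G;b)$ and $\mu\ge\kappa\sqrt T/\nu_2$, then with probability at least $1-\delta$,
$$\|\hat x-x\|^2\le\frac{2\kappa S_T}{b\nu_2}+\frac{12\sigma^2}b\Big(n+\log\frac1\delta\Big). \tag{2.3}$$
For complete and star graphs, with one block and under the conditions of Proposition 1,
$$\mathcal M\asymp\frac{\kappa S_T}{b\nu_2}+\frac{n\sigma^2}b .$$

**Corollary 2 (Paths and grids).**

1. Partition $[N]^d$ into cubes of side $w\ge2$, where $w$ divides $N$. If $n\ge2$, $b\le\kappa/2$ and $\kappa\le\bar bw^d$, then
$$\mathcal M\asymp\frac{\bar b}{b}\,g_d\Big(\frac\kappa{\bar b}\Big)w^2S_T+\Big(\frac{n\sigma^2T}b\Big)^{\frac2{d+2}}S_T^{\frac d{d+2}}+\frac{n\sigma^2}b .$$
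2. Let $\mathcal B$ partition the path into intervals of length at most $w$, and let $C\in\mathcal C_n(\mathcal B;b)$, with no further conditions. Take $\mu=\max\{\bar bw^2,\ b^{1/3}(n\sigma^2T/S_T)^{2/3}\}$. Then with probability at least $1-\delta$,
$$\|\hat x-x\|^2\lesssim\frac{\bar b}bw^2S_T+\Big(\frac{n\sigma^2T}b\Big)^{2/3}S_T^{1/3}+\frac{\sigma^2}b\Big(n+\log\frac1\delta\Big). \tag{2.4}$$

**Remark 2 (The open problem for the path).** Take $d=1$ in part 1, and fix $n,\sigma,b,\bar b,\kappa$. Then $\mathcal M/T\to0$ if and only if $w^2S_T=o(T)$. For $T^{-2}\le S_T\le T$, the full-observation rate $T^{2/3}S_T^{1/3}$ is attainable over the class if and only if $w=O((T/S_T)^{1/3})$. By (2.4), $\hat x$ then attains it, even if every $C_t$ is a single row. The case $w=T$ shows that no estimator avoids the term $T^2S_T$ when only the global Gram matrix is controlled.

**Corollary 3 (Sparse random measurements).** Let the $C_t$ be independent of each other and of the noise. Suppose each is a uniformly random coordinate row with probability $\theta$, and is zero otherwise. With $\mu$ as specified in Appendix D, each of the following holds with probability at least $1-3\delta$.

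1. On any connected graph, if $T\ge(8n/\theta)\log(n/\delta)$, then
$$\|\hat x-x\|^2\lesssim\frac{nS_T}{\theta\nu_2}+\frac{n\sigma^2}\theta\Big(n+\log\frac1\delta\Big).$$
2. On the path, if $w:=\lceil(8n/\theta)\log(nT/\delta)\rceil\le T$, then
$$\|\hat x-x\|^2\lesssim w^2S_T+\Big(\frac{n^2\sigma^2T}\theta\Big)^{2/3}S_T^{1/3}+\frac{n\sigma^2}\theta\Big(n+\log\frac1\delta\Big).$$

Compared with Corollary 3 of Tyagi (2025), part 1 removes the term in $S_T^{2/3}$ and reduces $n^3\sigma^2/\theta^2$ to $n^2\sigma^2/\theta$. For fixed $n$ and $\sigma$, the consistency requirement $\theta\sqrt T\to\infty$ becomes $\theta T\to\infty$, under the same condition on $S_T$. This is necessary: if $\theta T$ stays bounded, nothing is measured with nonvanishing probability.

**Remark 3 (Scope of the lower bounds).** The lower bounds concern the worst design in a class, and a particular design may be easier.

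Some change of $b$ between the two sides of Theorem 2 is unavoidable. Take one block, $\bar b=\kappa=1$ and $b=1-(1-\varepsilon)/T$. Every $C_t$ in the class is injective, so $\Psi_n(G;b)=0$, and $\mathcal R\le2nT\sigma^2$. Yet the class contains the design with $C_1=\sqrt\varepsilon I_n$ and all other blocks equal to $I_n$. For large $S_T$, its minimax risk is at least of order $\sigma^2/\varepsilon$.

## 3 Multi-layer translation synchronization

In this model $C_t$ is the incidence matrix of a comparison graph $G_t$ on $n$ items. The signals and their estimates are constrained to have zero sum in each layer.

Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1_n^\perp$. The substitution $x_t=Ux_t'$ preserves norms and smoothness. It turns the constrained estimator into $\hat x$ for the design $(C_tU)_t$. So Theorem 1 applies in dimension $n-1$, with $b|B|$ and $\bar b|B|$ bounding the $n-1$ largest Laplacian eigenvalues of the multigraph that pools the layers in $B$. No individual layer needs to be connected.

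**Corollary 4.** Let the $G_t$ be Erdős–Rényi graphs with edge probability $p$, independent of each other and of the noise. With $\mu$ as specified in Appendix D, each of the following holds with probability at least $1-3\delta$.

1. On any connected $G$, if $npT\ge16\log(n/\delta)$, then
$$\|\hat x-x\|^2\lesssim\frac{S_T}{p\nu_2}+\frac{\sigma^2}{np}\Big(n+\log\frac1\delta\Big).$$
2. On the path, if $w:=\lceil16\log(nT/\delta)/(np)\rceil\le T$, then
$$\|\hat x-x\|^2\lesssim w^2S_T+\Big(\frac{\sigma^2T}p\Big)^{2/3}S_T^{1/3}+\frac{\sigma^2}{np}\Big(n+\log\frac1\delta\Big).$$

## 4 Proof of Theorem 1

### 4.1 The smallest eigenvalue

**Lemma 1.** For every $C\in\mathcal C_n(\mathcal B;b)$ and $u\in\mathbb R^{nT}$,
$$\|u\|\le\sqrt{\Psi_n(\mathcal B;b/4)}\,\|Mu\|+\frac3{\sqrt b}\|Cu\| .$$

*Proof.* First suppose there is one block. Fix $a>3\|Cu\|/\sqrt{bT}$ and set
$$z_t=(1-a/\|u_t\|)_+\,u_t ,$$
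with $z_t=0$ if $u_t=0$. The map $u_t\mapsto z_t$ is the identity minus the projection onto a ball, so it is 1-Lipschitz. Therefore
$$\|Mz\|\le\|Mu\|,\qquad\|u-z\|\le a\sqrt T .$$

Let $\Pi_t$ be the orthogonal projector onto the span of $z_t$. If $z_t\ne0$, then $z_t$ is parallel to $u_t$ and $\|u_t\|>a$. Hence $\|C_t\Pi_t\|\le\|C_tu_t\|/a$ for all $t$, and
$$\sum_t\|C_t\Pi_t\|^2\le\frac{\|Cu\|^2}{a^2}\le\frac{bT}9 .$$

Define $C_t'=\frac34C_t(I-\Pi_t)$. Then $C'z=0$ and $\|C'\|^2\le\kappa$. For a unit vector $v\in\mathbb R^n$, the triangle inequality gives
$$\tfrac34\big(\sqrt{bT}-\tfrac13\sqrt{bT}\big)\le\Big(\sum_t\|C_t'v\|^2\Big)^{1/2}\le\tfrac34\big(\sqrt{\bar bT}+\tfrac13\sqrt{bT}\big).$$
Thus $C'\in\mathcal C_n(G;b/4)$. By Definition 1,
$$\|u\|\le\|z\|+a\sqrt T\le\sqrt{\Psi_n(G;b/4)}\,\|Mu\|+a\sqrt T .$$
Now let $a$ decrease to $3\|Cu\|/\sqrt{bT}$.

For a general partition, apply this inequality on each $G[B]$ and combine the results by Minkowski's inequality. The subgraphs $G[B]$ have disjoint edge sets, so the claim follows. ∎

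**Lemma 2.** Let $C\in\mathcal C_n(G;b)$. If $\langle Ce,Cc\rangle=0$ for all constant signals $c$, then $\|e\|^2\le\frac{\kappa}{b\nu_2}\|Me\|^2$.

*Proof.* Let $\bar e=P_1e$ and $R=I-C^\top C/\kappa$, so that $0\preceq R\preceq I$. The hypothesis and the bound $\|C\bar e\|^2\ge b\|\bar e\|^2$ give
$$\|\bar e\|^2=\langle e,R\bar e\rangle\le\|e\|\,\langle\bar e,R\bar e\rangle^{1/2}\le\sqrt{1-b/\kappa}\,\|e\|\|\bar e\| .$$
Hence $(b/\kappa)\|e\|^2\le\|e-\bar e\|^2\le\|Me\|^2/\nu_2$. ∎

Given $u$, choose the constant signal $c$ that minimizes $\|C(u-c)\|$. Then $\sqrt b\|c\|\le\|Cc\|\le\|Cu\|$, and Lemma 2 applies to $u-c$. So
$$\|u\|\le\sqrt{\frac\kappa{b\nu_2}}\,\|Mu\|+\frac1{\sqrt b}\|Cu\|. \tag{4.1}$$

By Cauchy–Schwarz, an inequality $\|u\|\le a_1\|Mu\|+a_2\|Cu\|$ implies $\|u\|^2\le(a_1^2/\mu+a_2^2)\,u^\top Hu$. Part 1 of the theorem therefore follows from Lemma 1, from (4.1) and from $H\succeq C^\top C$.

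### 4.2 The estimation error

Put $e=\mu H^{-1}M^\top Mx$ and $K=P_kH^{-1}C^\top$. Since $\hat x-x=H^{-1}C^\top\eta-e$,
$$\|P_k\hat x-x\|^2=\|(I-P_k)x\|^2+\|K\eta-P_ke\|^2. \tag{4.2}$$
The first term is at most $S_T/\nu_{k+1}$.

**Lemma 3 (Bias).** We have $\|e\|^2\le\beta S_T$.

*Proof.* We have $e^\top He=\mu\langle Me,Mx\rangle\le(e^\top He)^{1/2}(\mu S_T)^{1/2}$, so $e^\top He\le\mu S_T$. This gives both $\|e\|^2\le\mu S_T/\ell$ and $\|Me\|^2\le S_T$. For constant $c$ we have $\langle Cc,Ce\rangle=c^\top He=0$. Lemma 2 then gives $\|e\|^2\le\kappa S_T/(b\nu_2)$. ∎

**Lemma 4 (Variance).** We have $\mathbb E\|K\eta\|^2\le\sigma^2V_k$. With probability at least $1-\delta$,
$$\|K\eta\|^2\le2\sigma^2V_k+\frac{3\sigma^2}\ell\log\frac1\delta .$$

*Proof.* Since $H\succeq\ell I$ and $H\succeq\mu L\otimes I_n$, the $i$th smallest eigenvalue of $H$ is at least $h_j$, where $j=\lceil i/n\rceil$. The matrix $Q=H^{-1}C^\top CH^{-1}$ satisfies both $Q\preceq H^{-1}$ and $Q\preceq\kappa H^{-2}$. Its $i$th largest eigenvalue is therefore at most $\min\{1/h_j,\kappa/h_j^2\}$.

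Let $\Sigma=K^\top K$, which has the same nonzero eigenvalues as $P_kQP_k$. Then $\|\Sigma\|\le1/\ell$, and Ky Fan's maximum principle gives $\operatorname{Tr}\Sigma\le V_k$. The bound in expectation follows from $\mathbb E\eta\eta^\top\preceq\sigma^2I$.

By Theorem 2.1 of Hsu, Kakade and Zhang (2012), with probability at least $1-e^{-r}$,
$$\|K\eta\|^2\le\sigma^2\Big(\operatorname{Tr}\Sigma+2\sqrt{r\operatorname{Tr}(\Sigma^2)}+2r\|\Sigma\|\Big).$$
Since $\operatorname{Tr}(\Sigma^2)\le\|\Sigma\|\operatorname{Tr}\Sigma$, the middle term is at most $\operatorname{Tr}\Sigma+r\|\Sigma\|$. Take $r=\log(1/\delta)$. ∎

Bounding the last term of (4.2) by $2\|K\eta\|^2+2\|e\|^2$ gives (2.1). In expectation the cross term vanishes, which gives the last claim of Theorem 1. ∎

## Appendix A. Proof of Proposition 1

**Lemma 5.** Write $\Psi=\Psi_n(G;b)$.

1. For every $k\in[T]$,
$$\Psi\le\frac1{\nu_2}+\frac\kappa{b\nu_{k+1}}+\frac{\bar bT}b\max_t\sum_{j=2}^k\frac{v_j(t)^2}{\nu_j}.$$
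2. If $b\le\kappa/2$, then $\Psi\ge1/\nu_2$.
3. Let $n\ge2$, and let $f\in\mathbb R^T$ equal $\pm1$ on sets $U_\pm$, each of size $m\ge1$. If $a:=\min\{\bar b,\kappa m/T\}\ge b$, then $\Psi\ge aT/(b\,f^\top Lf)$.

*Proof.* (1) Let $Cz=0$ and $\bar z=P_1z$. Then $\|z-\bar z\|^2\le\|Mz\|^2/\nu_2$, and
$$b\|\bar z\|^2\le\|C\bar z\|^2=\|C(z-\bar z)\|^2\le\|C(L^\dagger\otimes I_n)C^\top\|\,\|Mz\|^2 .$$
For a unit vector $y=(y_t)_t$, the quadratic form of the last matrix is
$$\sum_{j\ge2}\frac1{\nu_j}\Big\|\sum_tv_j(t)C_t^\top y_t\Big\|^2 .$$
The terms with $j>k$ sum to at most $\|C^\top y\|^2/\nu_{k+1}\le\kappa/\nu_{k+1}$. For $j\le k$, the upper Gram bound shows that the squared norm is at most $\bar bT\sum_tv_j(t)^2\|y_t\|^2$. Summing proves the claim.

(2) It suffices to take $n=1$. Choose the sign of $v_2$ so that $z=(v_2)_+$ vanishes on a set $U$ with $|U|\ge T/2$. Comparing edge by edge gives $z^\top Lz\le z^\top Lv_2=\nu_2\|z\|^2$. Take $C_t=\sqrt{bT/|U|}$ on $U$, and $C_t=0$ elsewhere.

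(3) It suffices to take $n=2$. Let $z_t=(\sqrt a,\sqrt b\,f_t)^\top$. Let $C_t=\sqrt{T/(2m)}\,(\sqrt b,\mp\sqrt a)$ on $U_\pm$, and $C_t=0$ elsewhere. Then $Cz=0$, $\sum_tC_t^\top C_t=T\operatorname{diag}(b,a)$ and $\|C\|^2\le aT/m\le\kappa$. Finally, $\|z\|^2\ge aT$ and $\|Mz\|^2=b\,f^\top Lf$. ∎

The bound $\Psi\le\kappa/(b\nu_2)$ follows from Lemma 2. Put $s=\kappa/\bar b$.

**Complete and star graphs.** Let $m=\min\{\lceil T/s\rceil,\lfloor(T-1)/2\rfloor\}$. Take $f=\mathbf 1_{U_+}-\mathbf 1_{U_-}$ for disjoint sets of size $m$ that avoid the center of the star. Then $f^\top Lf=2m\nu_2$. Since $m\le2T/s$, we have $a\ge\kappa m/(2T)$.

If $a\ge b$, Lemma 5(3) gives the claim. Otherwise $\kappa m/T<b\le\bar b$, which forces $m=\lfloor(T-1)/2\rfloor\ge T/4$. Then $b>\kappa/4$, and Lemma 5(2) gives the claim.

**Grids, upper bound.** The cosine eigenbasis satisfies $Tv_j(t)^2\le2^d$, and $\nu_j\asymp j^{2/d}/N^2$ for $j\ge2$. Apply Lemma 5(1) with $k=\lceil s\rceil$. On the path, $k=T$ gives the stated bound without further conditions.

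**Grids, lower bound.** Let $U_+=[q]^d$ and let $U_-$ be the opposite corner cube, where
$$q=\min\{\lceil Ns^{-1/d}\rceil,\lceil N/4\rceil\}.$$
Then $m=q^d\ge4^{-d}T/s$, so $a\ge4^{-d}\bar b$. If $a<b$, then as before $q=\lceil N/4\rceil$ and $b>4^{-d}\kappa$, and Lemma 5(2) suffices.

Otherwise, set $J=\sum_{i=q}^{N-q}i^{1-d}$, and call the largest coordinate of a vertex its *level*. Let $f$ equal $1$ up to level $q$. For $q\le i\le N-q$, let it decrease by $2i^{1-d}/J$ from level $i$ to level $i+1$, and let it equal $-1$ afterwards. There are $di^{d-1}$ edges between levels $i$ and $i+1$, so $f^\top Lf=4d/J$.

The sum $J$ has at least $N/4$ terms, and $q\le2Ns^{-1/d}$. Hence
$$J\ge N^{2-d}\int_{2s^{-1/d}}^{2s^{-1/d}+1/4}r^{1-d}\,dr\gtrsim N^{2-d}g_d(s).$$
Lemma 5(3) completes the proof. ∎

## Appendix B. Proof of Theorem 2

**Upper bounds.** The eigenvalue bound is part 1 of Theorem 1. With the stated $\mu$ we have $\ell\ge b/10$. Therefore $\beta\le10\Psi_n(\mathcal B;b/4)$ and $V_k\le10nk/b$, and the bound in expectation of Theorem 1 gives the claim.

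**Aliasing.** Let $C^0\in\mathcal C_n(G_0;b)$ and $z^0\ne0$ satisfy $C^0z^0=0$. Define $C_t=C^0_{\pi(t)}$ and $z_t=z^0_{\pi(t)}$. Then $C\in\mathcal C_n(\mathcal B;b)$ and $Cz=0$. Edges between blocks contribute nothing to $\|Mz\|^2$, so the ratio $\|z\|^2/\|Mz\|^2$ equals that of $z^0$.

Testing $H$ on such $z$ gives $\sup_C1/\lambda_{\min}(H)\ge\Psi_n(\mathcal B;b)/\mu$. Now scale $z$ so that $\|Mz\|^2=S_T$. The signals $\pm z$ generate the same law of the data, so every estimator has risk at least $\|z\|^2$ at one of them. Thus $\mathcal M\ge\Psi_n(\mathcal B;b)S_T$.

**Noise.** Take $C=\sqrt bI$, for which $\lambda_{\min}(H)=b$. This completes the eigenvalue bound.

For this design, the coefficients of $x$ in the basis $v_j\otimes e_i$ are observed with independent $\mathcal N(0,\sigma^2/b)$ errors. Give the $nk$ coefficients with $j\le k$ independent uniform values $\pm a$, and set the others to zero, where
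$$a^2=\min\{\sigma^2/b,\ S_T/(nk\nu_k)\}.$$
All these signals satisfy (1.1). Any rule misidentifies each sign with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$, and each such mistake costs at least $a^2$. Hence
$$7\mathcal M\ge\min\{nk\sigma^2/b,\ S_T/\nu_k\}\qquad\text{for all }k\in[T].$$
Let $k$ be the largest index with $nk\sigma^2/b\le S_T/\nu_k$. It exists because $\nu_1=0$. Applying the display at $k$, and at $k+1$ if $k<T$, gives $14\mathcal M\ge\mathcal R$. Adding the aliasing bound finishes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The rank-constrained program

We use the change of variables of Johnston, Russo and Sikora (2023, Theorem 3.1), who employ it for quantum state exclusion.

Given $(C,z)$ as in Definition 1, let $W$ be the $n\times T$ matrix with columns $z_t$. Then $Z=W^\top W$ and $F_t=W^\top C_t^\top C_tW$ are feasible for (2.2), with $\operatorname{Tr}Z=\|z\|^2$ and $\operatorname{rank}Z\le n$.

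Conversely, factor a feasible $Z$ of rank at most $n$ as $W^\top W$, with $W\in\mathbb R^{n\times T}$, and let $z_t$ be the columns of $W$. Choose $C_t$ with
$$C_t^\top C_t=(W^\dagger)^\top F_tW^\dagger+b(I-WW^\dagger).$$
Since $(W^\dagger)^\top ZW^\dagger=WW^\dagger$, this design lies in $\mathcal C_n(G;b)$. The range of $F_t$ is contained in that of $Z$, so $\|C_tz_t\|^2=(F_t)_{tt}=0$.

### C.2 Reducing the dimension

By scaling, assume $\kappa=1$. Write $\operatorname{av}$ for the average over $t\in[T]$. Let $C\in\mathcal C_T(G;b)$ and $z\ne0$ satisfy $Cz=0$. Put $A_t=C_t^\top C_t$ and $\omega=\operatorname{av}z_t$. We must show that $\|z\|^2\lesssim\Psi_n(G;c_2b)\|Mz\|^2$.

If $\operatorname{av}\|z_t-\omega\|^2>\|\omega\|^2/32$, then $\|z\|^2\le33\|Mz\|^2/\nu_2$, and Lemma 5(2) suffices. Otherwise normalize $\|\omega\|=1$. Then $\|z\|^2\le33T/32$, and at least half of the $z_t$ lie within distance $1/4$ of $\omega$.

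**Step 1: localize the signal.** The map $v\mapsto(1-2\|v-\omega\|)_+v$ is 3-Lipschitz. Indeed, at distance $r<1/2$ from $\omega$, its derivative has norm at most $(1-2r)+2(1+r)$.

Write the image of $z_t$ as $\zeta_t\omega+f_t$, with $f_t\perp\omega$. Then $\|f_t\|\le\zeta_t$ for all $t$, and $\zeta_t\ge3/8$ for at least half of the vertices. Put $r_t=f_t/\zeta_t$ if $\zeta_t>0$, and $r_t=0$ otherwise. Thus $\|r_t\|\le1$.

**Step 2: keep one measurement per vertex.** Let $g=(\operatorname{av}A_t)^{-1}\omega$ and $\gamma_t=\|C_tg\|$. Define
$$q_t=A_tg/\gamma_t=\alpha_t\omega+p_t,\qquad p_t\perp\omega,$$
with $q_t=0$ if $\gamma_t=0$. Cauchy–Schwarz gives $q_tq_t^\top\preceq A_t$, and by construction $\operatorname{av}\gamma_tq_t=\omega$. Consequently,
$$\alpha_t^2+\|p_t\|^2\le1,\qquad\operatorname{av}\alpha_t^2\le\bar b,\qquad\|\operatorname{av}p_tp_t^\top\|\le\bar b,$$
$$\operatorname{av}\gamma_t^2=\omega^\top g\le1/b,\qquad\operatorname{av}\gamma_t\alpha_t=1,\qquad\operatorname{av}\gamma_tp_t=0 .$$
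Since $q_t\perp z_t$, we also have $\alpha_t=-\langle p_t,r_t\rangle$ whenever $\zeta_t>0$.

**Step 3: project at random.** Let $m=n-1\ge1/\bar b$, and let $X$ be an $m\times T$ matrix with independent $\mathcal N(0,1/m)$ entries. Define vectors in $\mathbb R^n$ by
$$z_t'=(\zeta_t,Xf_t),\qquad q_t'=(\alpha_t',Xp_t),\qquad\alpha_t'=\begin{cases}-\langle Xp_t,Xr_t\rangle,&\zeta_t>0,\\ \alpha_t,&\zeta_t=0.\end{cases}$$
Then $q_t'\perp z_t'$, $\mathbb E\alpha_t'=\alpha_t$ and $\operatorname{Var}\alpha_t'\le2/m$. Moreover,
$$\operatorname{av}\gamma_tq_t'=(\xi,0),\qquad\text{where }\xi=\operatorname{av}\gamma_t\alpha_t'\text{ has mean }1 .$$

The variable $\xi$ is a Gaussian polynomial of degree at most two. Hypercontractivity (Janson, 1997, Theorem 5.10) gives $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$. Since $\mathbb E\xi^2\ge1$, the Paley–Zygmund inequality gives $\mathbb P(\xi^2\ge1/2)\ge1/324$.

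We also have
$$\mathbb E\|Mz'\|^2\le9\|Mz\|^2,\qquad\mathbb E\operatorname{av}\gamma_t^2(1+\|q_t'\|^2)\le4/b,$$
$$\mathbb E\operatorname{av}\|Xr_t\|^2\le1,\qquad\mathbb E\big\|\operatorname{av}q_t'q_t'^\top\big\|^{1/2}\le4\sqrt{\bar b}.$$
The first three bounds follow from $\mathbb E\|Xv\|^2=\|v\|^2$ and the estimates above. For the fourth, put $Y=(\operatorname{av}p_tp_t^\top)^{1/2}$ and note that
$$\big\|\operatorname{av}q_t'q_t'^\top\big\|^{1/2}\le(\operatorname{av}\alpha_t'^2)^{1/2}+\|XY\| .$$
The first term has mean at most $\sqrt{3\bar b}$. Gordon's inequality (Halko, Martinsson and Tropp, 2011, Proposition 10.1) gives $\mathbb E\|XY\|\le\|Y\|+\|Y\|_F/\sqrt m\le2\sqrt{\bar b}$.

Since $4/2000<1/324$, Markov's inequality lets us fix $X$ such that $\xi^2\ge1/2$ and each of the four random quantities is at most $2000$ times its stated bound.

**Step 4: rebuild a design.** Let $\Pi_t$ project onto the span of $z_t'$, and set
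$$A_t'=\frac{q_t'q_t'^\top}{1+\|q_t'\|^2}+b(I-\Pi_t).$$
Then $A_t'z_t'=0$, $\|A_t'\|\le2$ and $\|\operatorname{av}A_t'\|\lesssim\bar b$.

For $u=(u_1,u')\in\mathbb R\times\mathbb R^m$, write $Q(u)=\operatorname{av}u^\top A_t'u$. By Cauchy–Schwarz,
$$\frac{u_1^2}2\le\big(\operatorname{av}\gamma_t\langle q_t',u\rangle\big)^2\le\big[\operatorname{av}\gamma_t^2(1+\|q_t'\|^2)\big]\,Q(u)\lesssim\frac{Q(u)}b .$$
Next, $z_t'$ is a multiple of $(1,Xr_t)$, so
$$\|(I-\Pi_t)(0,u')\|^2\ge\frac{\|u'\|^2}{1+\|Xr_t\|^2}.$$
Averaging and using Jensen's inequality, we obtain
$$\frac{\|u'\|^2}{2001}\le\operatorname{av}\|(I-\Pi_t)(0,u')\|^2\le\frac{2Q(u)}b+2u_1^2 .$$
Hence $Q(u)\gtrsim b\|u\|^2$.

For a small absolute constant $c$, the design $C_t'=(cA_t')^{1/2}$ therefore lies in $\mathcal C_n(G;c_2b)$ and annihilates $z'$. Finally, $\|z'\|^2\ge9T/128\gtrsim\|z\|^2$ and $\|Mz'\|^2\lesssim\|Mz\|^2$. ∎

## Appendix D. Proofs of the corollaries

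**Corollary 1.** The choice of $\mu$ gives $\ell\ge b/2$, and $h_j\ge\kappa\sqrt T$ for $j\ge2$. Hence $V_T\le2n/b+n/\kappa\le3n/b$, and (2.3) follows from (2.1). The rate follows from Theorem 2 and Proposition 1, because $n\sigma^2/b\le\mathcal R\le S_T/\nu_2+n\sigma^2/b$. ∎

**Corollary 2.** Put $\tau=n\sigma^2/b$ and $E=(\tau T)^{2/(d+2)}S_T^{d/(d+2)}$. The choice $k=\min\{T,\lceil E/\tau\rceil\}$ gives $\mathcal R\lesssim E+\tau$. Conversely, for every $k\in[T]$, the weighted AM–GM inequality gives
$$S_T+\frac{S_T}{\nu_{k+1}}+k\tau\gtrsim S_T(T/k)^{2/d}+k\tau\ge\max\{E,\tau\}.$$
The extra $S_T$ is absorbed by the aliasing term. Part 1 now follows from Theorem 2 and from Proposition 1 applied to $[w]^d$.

For part 2, put $h=\mu/b$. Proposition 1 gives $\Psi_n(\mathcal B;b/4)\lesssim w^2\bar b/b\le h$. So $\ell\gtrsim b$ and $\beta\lesssim h$. Since $\nu_{j+1}\ge4j^2/T^2$,
$$V_T\lesssim\frac nb\sum_{j\ge0}\frac1{1+hj^2/T^2}\lesssim\frac nb\Big(1+\frac T{\sqrt h}\Big).$$
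Substituting $h=\max\{w^2\bar b/b,(\tau T/S_T)^{2/3}\}$ into (2.1) gives (2.4). ∎

**Corollaries 3 and 4.** We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) in the following form. Consider independent positive semidefinite matrices of order at most $n$ and norm at most $R$, whose sum has mean $\Lambda I$. The spectrum of the sum lies in $[\Lambda/2,2\Lambda]$ with probability at least $1-2ne^{-\Lambda/(8R)}$.

- In Corollary 3, a block $B$ has $\Lambda=\theta|B|/n$ and $R=1$. Take $(b,\bar b,\kappa)=(\theta/(2n),\,2\theta/n,\,2)$.
- In Corollary 4, each possible comparison in each layer is one summand, so $\Lambda=np|B|$ and $R=2$. Since $\|C_t\|^2\le n$, take $(b,\bar b,\kappa)=(np/2,\,2np,\,2n)$.

For the first parts, use one block and $\mu$ from Corollary 1. For the second parts, use intervals with lengths in $[w,2w)$, and $\mu$ from Corollary 2 with $2w$ in place of $w$. A union bound over the blocks puts the design in the required class with probability at least $1-2\delta$. Conditionally on the design, apply (2.3) or (2.4). ∎

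## References

- E. Araya, M. Cucuringu and H. Tyagi (2024). Dynamic angular synchronization under smoothness constraints. arXiv:2406.04071.
- E. Araya, E. Karlé and H. Tyagi (2023). Dynamic ranking and translation synchronization. *Information and Inference* 12. arXiv:2207.01455.
- D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste (1995). Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44.
- G. Biau (2026). Nonparametric regression on fixed-cardinality subsets: minimax risk and random-design effects. arXiv:2609.15592.
- D. Donoho, R. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- S. Foucart, C. Liao and N. Veldt (2023). On the optimal recovery of graph signals. arXiv:2304.00474.
- H. Führ and I. Pesenson (2013). Poincaré and Plancherel–Polya inequalities in harmonic analysis on weighted combinatorial graphs. *SIAM J. Discrete Math.* 27.
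- N. Halko, P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- D. Hsu, S. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- N. Johnston, V. Russo and J. Sikora (2023). Tight bounds for antidistinguishability and circulant sets of pure quantum states. arXiv:2311.17047.
- I. Pesenson (2008). Sampling in Paley–Wiener spaces on combinatorial graphs. *Trans. Amer. Math. Soc.* 360.
- I. Pesenson (2019). Weighted sampling and weighted interpolation on combinatorial graphs. arXiv:1905.02603.
- V. Sadhanala, Y.-X. Wang and R. Tibshirani (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
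- H. Tyagi (2025). Joint estimation of smooth graph signals from partial linear measurements. arXiv:2505.23240.
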